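# The Estimation Error of Multivariate Linear Regression with Weighted Nuclear Norm Regularization: Matching Bounds for All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate linear regression penalized by a weighted nuclear norm with non-decreasing weights, which is a non-convex problem. Suh, Lin and Huo bounded the Frobenius error of its global minimizer for a restricted class of weights. We determine the error from above and below, up to factors depending only on the condition number of the design and the normalized ADMM parameter. The result covers every coefficient matrix, every non-decreasing weight sequence, including data-dependent ones, and every unitarily invariant norm. It holds for global minimizers and for all limit points of ADMM, from any initialization. We also prove an oracle inequality with leading constant one. Finally, we address the two open questions of Suh, Lin and Huo: when ADMM finds the global minimizer, and when weighting improves on the standard nuclear norm.

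**KEYWORDS:** Weighted nuclear norm, Low-rank matrix, ADMM, Oracle inequality, Lower bounds

## 1 | INTRODUCTION

We wish to estimate $\Theta^\star\in\mathbb R^{d_1\times d_2}$ in the model
$$Y=X\Theta^\star+E,\tag{1}$$
where $X\in\mathbb R^{n\times d_1}$ and the entries of $E$ are independent $\mathcal N(0,\sigma^2)$ variables. Put $p=\min(d_1,d_2)$ and $d=d_1+d_2$, and let $\theta_j=\sigma_j(\Theta^\star)$ be the singular values in non-increasing order. Given $\lambda_n\ge0$ and weights $0\le\omega_1\le\dots\le\omega_p$, the weighted nuclear norm (WNN) problem is
$$\min_\Theta\ g(\Theta)+f(\Theta),\qquad g(\Theta)=\frac1{2n}\|Y-X\Theta\|_F^2,\qquad f(\Theta)=\sum_{j=1}^p\tau_j\sigma_j(\Theta),\tag{2}$$
where $\tau_j=\lambda_n\omega_j$. Equal weights give the standard nuclear norm (SNN).

Suh, Lin and Huo (2024), abbreviated SLH, proposed the algorithm WMVR-ADMM for (2). Their main statistical result, Theorem 7 in the preprint numbering, takes the rows of $X$ from $\mathcal N(0,\Sigma)$. It assumes $\omega_1>1/2$ and
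$$\Theta^\star\in\mathbb B_q(r^\star)=\Big\{\Theta:\sum_j\sigma_j(\Theta)^q\le r^\star\Big\},\qquad 0\le q\le1,$$
with $0^0=0$. It states that, for $\lambda_n=10\sigma\sqrt{\|\Sigma\|_{\rm op}d/n}$, a global minimizer satisfies with high probability
$$\|\widehat\Theta-\Theta^\star\|_F^2\le C\,\mathcal W^2r^\star\Big(\frac{\lambda_n}{\sigma_{\min}(\Sigma)}\Big)^{2-q},\qquad\mathcal W=\frac{\omega_p(2\omega_p-\omega_1+\frac12)}{\omega_1-\frac12}.\tag{3}$$
(SLH place $\|\Sigma\|_{\rm op}$ outside the square root. The two choices agree when $\|\Sigma\|_{\rm op}=1$.)

This bound has three limitations. It concerns a minimizer that the algorithm need not find. For fixed $\omega_1$ it grows like $\omega_p^4$, although large trailing weights are the purpose of the method. It also excludes the weights $\omega_j=1/(\sigma_j(\widehat\Theta)+10^{-3})$ recommended by SLH as soon as $\sigma_1(\widehat\Theta)\ge2$.

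### 1.1 | Contributions

Our main result, Theorem 4, removes these limitations and supplies a matching lower bound. For a well-conditioned design with $\|X^\top X/n\|_{\rm op}=1$, its Frobenius case reads
$$\|\widehat\Theta-\Theta^\star\|_F^2\asymp\sum_{j=1}^p\min\Big\{\theta_j,\ \sigma\sqrt{d/n}+\tau_j\Big\}^2+\sum_{j=1}^p\big(\sigma_j(X^\top E/n)-\tau_j\big)_+^2 .$$
For each $\Theta^\star$ this holds on one event of high probability, simultaneously for all weights, all global minimizers and all limit points of WMVR-ADMM. In particular, at rank $r$ and with $\omega_{r+1}\ge1/2$, the correct worst-case replacement for $\mathcal W^2$ is
$$1+\frac1r\sum_{j\le r}\omega_j^2 .$$

Theorem 5 is an oracle inequality with leading constant one for any design of full column rank. It strengthens (3) with universal constants and extends it to $q\le2$.

Section 4 addresses the open questions of SLH. WMVR-ADMM can miss the global minimizer, but under a separation condition on $\Theta^\star$ it converges to that minimizer from every starting point. Weighting cannot improve the order of the error on well-conditioned designs. On ill-conditioned designs, the reweighting rule of SLH can beat the squared error of every SNN estimator by a factor of the order of the condition number.

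### 1.2 | Additional Related Literature

For the SNN, Negahban and Wainwright (2011) obtained the rate over $\mathbb B_q$. Candès and Plan (2011) proved bounds of the form $\sum_j\min(\theta_j^2,\lambda_n^2)$ under restricted isometry. Koltchinskii et al. (2011) obtained leading constant one for prediction loss, whereas Theorem 5 concerns estimation loss under a non-orthogonal design. Chen et al. (2013) analyzed a WNN penalty on $X\Theta$, which has a closed-form solution. Bunea et al. (2011) and Zheng et al. (2026) gave rank-adaptive bounds for rank penalization and for thresholded least squares. The minimax rate is thus known for well-conditioned designs. Our subject is the actual error of (2).

Among non-convex results, Loh and Wainwright (2015) control all stationary points of penalties that become convex after adding a quadratic. The WNN is not such a penalty, since it has a concave kink where differently weighted singular values meet. The closest recent work concerns the rank-restricted matrix Lasso, which corresponds to the weights $(1,\dots,1,\infty,\dots,\infty)$. Zhang (2026) treats its global minimizers. McRae and Zhang (2026) treat second-order critical points, and their bound has a shrinkage term and an excess-noise term, as ours does. Both papers allow general measurement operators but need a restricted isometry constant below a threshold. We use the structure of (1) to allow arbitrary weights and any finite condition number.

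Bellec (2018) proved lower bounds for convex penalties in terms of a large-signal bias and a noise barrier. Pathak and Ma (2024) showed that the Lasso can be suboptimal for every tuning parameter on ill-conditioned designs. Proposition 8 uses a matrix version of their diagonal construction.

### 1.3 | Organization

Section 2 describes the limit points of the algorithm, and Section 3 states the error bounds. Section 4 treats global convergence and reweighting. Section 5 concludes. The longer proofs are in the Appendix. Throughout, $c,C$ denote positive universal constants.

## 2 | WMVR-ADMM AND ITS FIXED POINTS

Assume that $S=X^\top X/n$ is positive definite. Let $\mu\le L$ be its extreme eigenvalues and let $\kappa=L/\mu$. Write
$$Z=X^\top E/n=S^{1/2}N,$$
so that $N$ has independent $\mathcal N(0,\sigma^2/n)$ entries. For an estimate $\widehat\Theta$, put
$$\Delta=\widehat\Theta-\Theta^\star,\qquad G=-\nabla g(\widehat\Theta)=Z-S\Delta.\tag{4}$$

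### 2.1 | ADMM for Weighted Multivariate Regression

Let $\mathcal L_\rho(\Theta,\Gamma,\Lambda)=f(\Theta)+g(\Gamma)+\langle\Lambda,\Theta-\Gamma\rangle+\frac\rho2\|\Theta-\Gamma\|_F^2$. For $\rho>2L$, WMVR-ADMM repeats three steps.

**Step 1.** $\Theta^{(k+1)}\in\operatorname{argmin}_\Theta\mathcal L_\rho(\Theta,\Gamma^{(k)},\Lambda^{(k)})$.

**Step 2.** $\Gamma^{(k+1)}=\operatorname{argmin}_\Gamma\mathcal L_\rho(\Theta^{(k+1)},\Gamma,\Lambda^{(k)})$.

**Step 3.** $\Lambda^{(k+1)}=\Lambda^{(k)}+\rho(\Theta^{(k+1)}-\Gamma^{(k+1)})$.

For any $\rho>0$, call $\widehat\Theta$ a *$\rho$-fixed point* if
$$f(\Theta)-\langle G,\Theta-\widehat\Theta\rangle+\frac\rho2\|\Theta-\widehat\Theta\|_F^2\ge f(\widehat\Theta)\quad\text{for all }\Theta.\tag{5}$$
This is the analogue of the $L$-stationarity of Beck and Eldar (2013).

**Lemma 1.** *Every global minimizer of (2) is an $L$-fixed point. For $\rho>2L$ and any initialization, the sequence $\Theta^{(k)}$ is bounded and each of its limit points is a $\rho$-fixed point.*

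**Proof.** The first claim follows from $g(\Theta)\le g(\widehat\Theta)-\langle G,\Theta-\widehat\Theta\rangle+\frac L2\|\Theta-\widehat\Theta\|_F^2$.

For the second we use the descent argument of SLH. Steps 2 and 3 give $\Lambda^{(k)}=\nabla g(\Gamma^{(k)})$ for $k\ge1$. Put $t_k=\|\Gamma^{(k+1)}-\Gamma^{(k)}\|_F$. Step 1 does not increase $\mathcal L_\rho$, Step 2 decreases it by at least $\rho t_k^2/2$, and Step 3 increases it by at most $L^2t_k^2/\rho$. Smoothness of $g$ also gives
$$\mathcal L_\rho(\Theta^{(k)},\Gamma^{(k)},\Lambda^{(k)})\ge g(\Theta^{(k)})\ge0.$$
Hence $t_k\to0$, and $\Theta^{(k)}$ is bounded because $g$ is coercive. Step 3 then yields $\Theta^{(k)}-\Gamma^{(k)}\to0$. Passing to the limit in the minimality inequality of Step 1 proves (5). □

### 2.2 | Singular Values of a Fixed Point

The next lemma restates the known weighted soft-thresholding rule (Chen et al., 2013; SLH, Lemma 1).

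**Lemma 2.** *The matrix $\widehat\Theta$ is a $\rho$-fixed point if and only if, for some orthonormal systems $(u_j)$ and $(v_j)$,*
$$\widehat\Theta=\sum_{j=1}^ps_ju_jv_j^\top,\qquad G=\sum_{j=1}^p\gamma_ju_jv_j^\top,$$
*where $s_1\ge\dots\ge s_p\ge0$, $0\le\gamma_j\le\tau_j$, $\gamma_j=\tau_j$ whenever $s_j>0$, and $\beta_j=\rho s_j+\gamma_j$ is non-increasing.*

**Proof.** Put $M=\rho\widehat\Theta+G$ and $\beta_j=\sigma_j(M)$. Condition (5) says that $\widehat\Theta$ minimizes $f(\Theta)+\frac\rho2\|\Theta\|_F^2-\langle M,\Theta\rangle$. Von Neumann's inequality gives $\langle M,\Theta\rangle\le\sum_j\beta_j\sigma_j(\Theta)$, with equality exactly when the two matrices have a simultaneous ordered singular value decomposition (Lewis and Sendov, 2005). The resulting scalar problems have the unique solutions $s_j=(\beta_j-\tau_j)_+/\rho$, which are non-increasing. Then $\gamma_j=\min(\beta_j,\tau_j)$. These two formulas are equivalent to the stated conditions. □

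The following inequality takes the place of the usual comparison of objective values. Define
$$B=S^{1/2}\Theta^\star+N=S^{1/2}\widehat\Theta+S^{-1/2}G.$$

**Lemma 3.** *At a $\rho$-fixed point, for all $x\in\mathbb R^{d_2}$ and all non-empty $J\subseteq\{1,\dots,p\}$,*
$$\|Bx\|^2\ge\sum_j\Big(\sqrt\mu\,s_j+\frac{\gamma_j}{\sqrt L}\Big)^2\langle v_j,x\rangle^2,\qquad\sigma_{|J|}(B)\ge\min_{j\in J}\Big(\sqrt\mu\,s_j+\frac{\gamma_j}{\sqrt L}\Big).\tag{6}$$
*Moreover,*
$$\|G\|_{\rm op}\le\tau_j+\rho s_j\quad\text{for every }j,\tag{7}$$
*and, if $\rho\ge L$,*
$$\beta_j\le\rho\sqrt\kappa\,\big(\theta_j+\|N\|_{\rm op}/\sqrt L\big).\tag{8}$$

**Proof.** The design cancels from the cross term in
$$\|Bx\|^2=\|S^{1/2}\widehat\Theta x\|^2+\|S^{-1/2}Gx\|^2+2\langle\widehat\Theta x,Gx\rangle\ge\sum_j\big(\mu s_j^2+\gamma_j^2/L+2s_j\gamma_j\big)\langle v_j,x\rangle^2.$$
Since $\mu\le L$, this proves the first part of (6). The min-max principle gives the second.

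For (7), use $\gamma_i\le\tau_j$ when $i\le j$, and $\gamma_i\le\beta_i\le\beta_j$ when $i\ge j$.

If $\rho\ge L$, then $\sqrt\mu s_i+\gamma_i/\sqrt L\ge\sqrt\mu\beta_i/\rho$. Taking $J=\{1,\dots,j\}$ gives $\sqrt\mu\beta_j/\rho\le\sigma_j(B)\le\sqrt L\theta_j+\|N\|_{\rm op}$, which is (8). □

## 3 | STATISTICAL PROPERTIES OF THE ESTIMATOR

We use the noise levels
$$\eta=2\sigma\sqrt{d/n},\qquad\lambda_0=\sqrt L\,\eta,\qquad\delta=\eta/\sqrt L,\qquad\nu=\eta/\sqrt\mu.$$
The event $\mathcal A=\{\|N\|_{\rm op}\le\eta\}$ has probability at least $1-\exp(-d/6)$, by (F3) in the Appendix. A unitarily invariant norm is written $\|A\|_\Phi=\Phi(\sigma_1(A),\dots,\sigma_p(A))$, where $\Phi$ is a norm on $\mathbb R^p$ invariant under permutations and sign changes.

### 3.1 | Estimation Error under Fixed Design

Define $e\in\mathbb R^p$ by
$$e_j=\min\Big\{\theta_j,\frac{\lambda_0+\tau_j}{L}\Big\}+\frac{(\sigma_j(Z)-\tau_j)_+}{L}.\tag{9}$$

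**Theorem 4.** *Fix any $\Theta^\star$ and any $X$ of full column rank. With probability at least $1-C\exp(-cd)$, the following holds simultaneously for all $0\le\tau_1\le\dots\le\tau_p$, all $\rho\ge L$, all $\rho$-fixed points $\widehat\Theta$ and all $\Phi$:*
$$\frac{c}{(\rho/L)\sqrt\kappa}\,\Phi(e)\ \le\ \|\widehat\Theta-\Theta^\star\|_\Phi\ \le\ 14\,(\rho/L)\,\kappa^{3/2}\,\Phi(e).\tag{10}$$
*The upper bound holds everywhere on $\mathcal A$.*

We make three remarks.

1. By Lemma 1, one can take $\rho/L=1$ for a global minimizer. For WMVR-ADMM run with $\rho=3L$, the ratio is 3. Since the event does not depend on the weights, they may be chosen using the data.
2. A large weight $\omega_j$ contributes at most $\theta_j$ to the first term of (9). Weights beyond the rank of $\Theta^\star$ can therefore be arbitrarily large.
3. The factor $(\rho/L)\kappa^{3/2}$ is optimal up to a universal constant (Section 6.4). Since $\rho$ is arbitrary in that example, stationarity alone gives no upper bound in terms of $\kappa$ and $\Phi(e)$.

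In Frobenius norm we have a second bound, in which $\rho$ does not appear. Set $\omega_j=\omega_p$ and $\tau_j=\tau_p$ for $j>p$.

**Theorem 5.** *Let*
$$m=\#\{j\le p:\tau_j<\tfrac43\lambda_0\},\qquad k=m+\#\{j:\theta_j>\delta/3\},\qquad\alpha=2\nu+\tau_{k+1}/\mu.$$
*On $\mathcal A$, for every $\rho>0$, every $\rho$-fixed point satisfies $\operatorname{rank}\widehat\Theta\le k$, $\|\Delta\|_{\rm op}\le\alpha-\nu$, and*
$$\|\widehat\Theta-\Theta^\star\|_F^2\le\min_{0\le\ell\le p}\Big\{\sum_{j>\ell}\theta_j^2+6\ell\alpha^2\Big\}+m\nu^2.\tag{11}$$

### 3.2 | Estimation Error under Random Design

**Corollary 6.** *Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, independent of $E$, with $\Sigma\succ0$ and $n\ge2d_1$. Take $\lambda_n=10\sigma\sqrt{\|\Sigma\|_{\rm op}d/n}$. With probability at least $1-C\exp(-cd)-2\exp(-cn)$, the following hold for all non-decreasing weights and all $\rho$-fixed points with $\rho\ge L$.*

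*(i) Suppose $\Theta^\star\in\mathbb B_q(r^\star)$ with $0\le q\le2$. Put $m_0=\#\{j\le p:\omega_j<1/2\}$ and $k_0=m_0+\lfloor r^\star(27\|\Sigma\|_{\rm op}/\lambda_n)^q\rfloor$. Then*
$$\|\Delta\|_F^2\le Cr^\star\Big(\frac{(1+\omega_{k_0+1})\lambda_n}{\sigma_{\min}(\Sigma)}\Big)^{2-q}+\frac{64\,m_0\sigma^2d}{n\,\sigma_{\min}(\Sigma)}.$$

*(ii) Suppose $\operatorname{rank}\Theta^\star=r<p$ and $\omega_{r+1}\ge1/2$. If $\rho/L$ and the condition number of $\Sigma$ are at most $K$, then*
$$\|\Delta\|_F^2\le C_K\,\frac{\sigma^2d}{n\|\Sigma\|_{\rm op}}\sum_{j\le r}(1+\omega_j^2).$$
*The reverse inequality holds, with a constant $c_K>0$, whenever $\theta_r\ge16(1+\omega_r)\lambda_n/\|\Sigma\|_{\rm op}$.*

**Proof.** By (F3), $\Sigma/16\preceq S\preceq49\Sigma/16$ with probability at least $1-2\exp(-cn)$. Condition on such an $X$. Then
$$\frac{\lambda_n}{20}\le\lambda_0\le\frac{7\lambda_n}{20},\qquad\frac\delta3\ge\frac{\lambda_n}{27\|\Sigma\|_{\rm op}},\qquad\nu^2\le\frac{64\sigma^2d}{n\sigma_{\min}(\Sigma)}.$$
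Thus $m\le m_0$, $k\le k_0$ and $\alpha\le16(1+\omega_{k_0+1})\lambda_n/\sigma_{\min}(\Sigma)$. The minimum in (11) equals $\sum_j\min(\theta_j^2,6\alpha^2)\le r^\star(6\alpha^2)^{1-q/2}$, which proves (i).

In (ii), on $\mathcal A$, we have $e_j=0$ for $j>r$ and $e_j\le2(\lambda_0+\tau_j)/L$ for $j\le r$. The condition on $\theta_r$ gives $e_j\ge(\lambda_0+\tau_j)/L$ for $j\le r$. Apply Theorem 4. □

Under the assumption $\omega_1>1/2$ of SLH, we have $m_0=0$ and $1+\omega_{k_0+1}\le3\omega_p\le3\mathcal W$. Hence (i) implies (3). The condition $n\ge2d_1$ and the term $\exp(-cn)$ also occur in their proof, through their Lemma 10.

## 4 | GLOBAL CONVERGENCE AND DATA-DRIVEN WEIGHTS

### 4.1 | Convergence to the Global Minimizer

WMVR-ADMM does not always solve (2). Take $S=\operatorname{diag}(4,1)$, $X^\top Y/n=\operatorname{diag}(3,2)$, $\tau=(0,4)$ and any $\rho>8$. Start from zero, as SLH do. Then $\Gamma^{(1)}=\operatorname{diag}(3/(\rho+4),2/(\rho+1))$.

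If $k\ge1$ and $\Gamma^{(k)}=\operatorname{diag}(a,b)$, Step 1 thresholds the matrix $\operatorname{diag}((\rho-4)a+3,(\rho-1)b+2)$. At $k=1$ its first entry exceeds 4 and its second lies in $(0,4)$. While this holds, the update is
$$a\mapsto\frac{\rho a+3}{\rho+4},\qquad b\mapsto\frac b{\rho+1}.$$
So $a$ increases, $b$ decreases, and the property persists. The limit is $\operatorname{diag}(3/4,0)$, whose objective value exceeds that of $\operatorname{diag}(0,2)$ by $7/8$.

The next theorem rules this out for separated signals. Its last part uses a singular-value gap as a certificate of optimality, an idea used for rank constraints by Olsson et al. (2017).

**Theorem 7.** *Let $\operatorname{rank}\Theta^\star=r$ with $1\le r<p$, and let $\rho\ge L$ and $\tau_{r+1}\ge\lambda_0$. Put $\varepsilon=\nu+\max(\tau_r,\rho\nu)/\mu$ and assume $\theta_r>3\varepsilon$. On $\mathcal A$, every $\rho$-fixed point has rank $r$, satisfies $\|\Delta\|_{\rm op}\le\varepsilon$, and obeys*
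$$\|\Delta\|_F^2\le4r\nu^2+\sum_{j\le r}(\nu+\tau_j/\mu)^2.\tag{12}$$
*Suppose also that $\theta_j-\theta_{j+1}>3\varepsilon$ for each $j<r$ with $\tau_j<\tau_{j+1}$. Then (2) has a unique global minimizer, which is the only $\rho$-fixed point. For $\rho>2L$, WMVR-ADMM converges to it from every initialization.*

### 4.2 | Weight Updates and Comparison with the SNN

Put $z_j=\min(\theta_j,\delta)$. Every weight sequence has $e\ge z$, while the SNN with $\tau_j=\lambda_0$ has $e\le2z$ on $\mathcal A$. By Theorem 4, when $\kappa$ and $\rho/L$ are bounded, no choice of weights beats this SNN estimator by more than a constant factor. This holds for each $\Theta^\star$ and each unitarily invariant norm.

The conclusion changes for large $\kappa$. Consider the scheme of SLH, which starts from $\omega_j=1$ and repeatedly sets $\omega_j=1/(s_j+10^{-3})$. Let $\Theta^\star$ have rank $r<p$ and let $\lambda_n\ge\lambda_0$. Assume $\theta_r>3\max(\varepsilon,1/2)$, with $\varepsilon$ computed for $\tau_r=\lambda_n$.

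On $\mathcal A$, Theorem 7 gives $s_{r+1}=0$ and $s_j\ge2\theta_j/3$. The new weights therefore satisfy $\omega_{r+1}\ge1$ and $\omega_j\le3/(2\theta_j)\le1$ for $j\le r$, so the theorem applies again. By induction, every reweighted estimate satisfies
$$\|\Delta\|_F^2\le4r\nu^2+\sum_{j\le r}\Big(\nu+\frac{3\lambda_n}{2\mu\theta_j}\Big)^2.$$
This is at most $8r\nu^2$ once $\theta_r\ge3\lambda_n/(2\mu\nu)$. The SNN can be worse by a factor of order $\kappa$, however it is tuned.

**Proposition 8.** *Let $\kappa\ge C$ and $d_1=d_2=p\ge\kappa^2r$. Take $S=\operatorname{diag}(\kappa^{-1}I_r,I_{p-r})$ and $\Theta^\star=\theta\operatorname{diag}(I_r,0)$ with $\theta\ge\kappa\eta$. With probability at least $1-C\exp(-cd)$, the SNN estimator satisfies $\|\Delta\|_F^2\ge c\,\kappa r\nu^2$ for every $\lambda_n\ge0$.*

## 5 | CONCLUSION AND DISCUSSION

The vector (9) determines the order of the WNN estimation error on well-conditioned designs, whether or not ADMM reaches a global minimizer. Two questions remain.

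1. The upper constant in (10) is optimal, but we do not know whether the lower constant is. Matching bounds with universal constants would have to use more information about $S$ than $L$ and the singular values of $Z$.
2. Lemma 3 relies on the Hessian of $g$ acting by left multiplication. Its proof does not extend to general trace regression.

## 6 | APPENDIX

Write $\|A\|_{[k]}=\sum_{j\le k}\sigma_j(A)$. We use Weyl's inequalities and the following standard facts. For (F1) and (F2), see Bhatia (1997).

**(F1) Ky Fan.** For orthonormal systems, $\sum_{j\le k}|u_j^\top Av_j|\le\|A\|_{[k]}$. If $x,y\ge0$ and, for every $k$, the $k$ largest entries of $x$ sum to at most the $k$ largest entries of $y$, then $\Phi(x)\le\Phi(y)$. In particular, $\Phi((u_j^\top Av_j)_j)\le\|A\|_\Phi$.

**(F2) Mirsky.** $\Phi((\sigma_j(A)-\sigma_j(A'))_j)\le\|A-A'\|_\Phi$.

**(F3) Davidson and Szarek (2001).** For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the events $\sigma_1>\sqrt b+\sqrt a+t$ and $\sigma_a<\sqrt b-\sqrt a-t$ has probability at most $\exp(-t^2/2)$.

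**(F4) Anderson (1955).** If $\xi,\xi'$ are centered Gaussian vectors with $\operatorname{Cov}\xi\succeq\operatorname{Cov}\xi'$, then $\mathbb P(\xi\in K)\le\mathbb P(\xi'\in K)$ for every symmetric convex set $K$.

In Sections 6.1 and 6.2 we assume $L=1$. This is achieved by dividing $X$, $Y$ and $\sigma$ by $\sqrt L$, and $\tau$ and $\rho$ by $L$. Then $\eta=\lambda_0=\delta$ and $\mu=1/\kappa$. We work on $\mathcal A$, where $\|Z\|_{\rm op}\le\delta$. Put
$$x_j=\min(\theta_j,\delta+\tau_j),\qquad y_j=(\sigma_j(Z)-\tau_j)_+,\qquad z_j=\min(\theta_j,\delta),$$
so that $e=x+y$.

### 6.1 | Proof of Theorem 4: Upper Bound

Let $r=\#\{j:\theta_j>\delta\}$ and $a=\rho\sqrt\kappa\ge1$. Let $\Theta_r^\star$ be the rank-$r$ truncation of $\Theta^\star$. We have $x_j\ge\delta$ for $j\le r$ and $x_j=\theta_j$ for $j>r$. Therefore
$$\|\Theta^\star-\Theta^\star_r\|_\Phi\le\Phi(x),\qquad\|A\|_\Phi\le\frac{\|A\|_{\rm op}}\delta\,\Phi(x)\quad\text{if }\operatorname{rank}A\le r.\tag{13}$$

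**Step 1: compressions of rank $r$.** By (8), $\gamma_j\le\min(\tau_j,a\theta_j+a\delta)$, so $(\gamma_j-a\delta)_+\le ax_j$. By (4),
$$S\Delta=\Big(Z-\sum_j\min(\gamma_j,a\delta)u_jv_j^\top\Big)-\sum_j(\gamma_j-a\delta)_+u_jv_j^\top.$$
The first term has operator norm at most $2a\delta$. The second has $\Phi$-norm at most $a\Phi(x)$. Let $A_1,A_2$ be square contractions, one of which has rank at most $r$. Then (13) gives
$$\|A_1S\Delta A_2\|_\Phi\le3a\Phi(x),\qquad\|A_1\Delta A_2\|_\Phi\le3\kappa a\Phi(x).\tag{14}$$
The second inequality is the first applied to $\mu A_1S^{-1}$.

**Step 2: the tail of $\widehat\Theta$.** Let $P=\sum_{j\le r}v_jv_j^\top$ and $Q=I-P$. By (8), $\|\widehat\Theta Q\|_{\rm op}=s_{r+1}\le2\sqrt\kappa\delta$, where $s_{p+1}=0$. Let $\Pi$ project onto the range of $S\Theta_r^\star$. Then
$$S\Theta^\star Q=(I-\Pi)S(\Theta^\star-\Theta_r^\star)Q+\Pi S\widehat\Theta Q-\Pi S\Delta Q.$$
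By (13) and (14),
$$\|S\Theta^\star Q\|_\Phi\le(1+2\sqrt\kappa+3a)\Phi(x)\le6a\Phi(x).$$

If $j>r$ and $s_j>0$, the identity $S\widehat\Theta+G=S\Theta^\star+Z$ gives
$$\mu s_j\le u_j^\top S\Theta^\star Qv_j+u_j^\top Zv_j-\tau_j.$$
Sum this over $j=r+1,\dots,r+k$, for any $k$ with $s_{r+k}>0$. By (F1) and $\tau_{r+i}\ge\tau_i$,
$$\mu\sum_{i\le k}s_{r+i}\le\sum_{i\le k}\big(\sigma_i(S\Theta^\star Q)+y_i\big).$$
The inequality persists for larger $k$, since the left side no longer increases. By (F1),
$$\|\widehat\Theta Q\|_\Phi\le6\kappa a\Phi(x)+\kappa\Phi(y).\tag{15}$$

**Step 3: conclusion.** Let $\Pi'$ project onto the range of $\Theta_r^\star$. Then
$$\Delta=\Delta P+\Pi'\Delta Q+(I-\Pi')\widehat\Theta Q-(\Theta^\star-\Theta_r^\star)Q.$$
By (13)–(15),
$$\|\Delta\|_\Phi\le13\kappa a\Phi(x)+\kappa\Phi(y)\le14\rho\kappa^{3/2}\Phi(e).\qquad\square$$

### 6.2 | Proof of Theorem 4: Lower Bound

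**Step 1: the term $x$.** If $s_j>0$, then $\tau_j=u_j^\top(Z-S\Delta)v_j\le\delta+|u_j^\top S\Delta v_j|$, so $x_j\le2z_j+|u_j^\top S\Delta v_j|$. If $s_j=0$, then $x_j\le|\theta_j-s_j|$. By (F1) and (F2),
$$\Phi(x)\le2\Phi(z)+2\|\Delta\|_\Phi.\tag{16}$$

**Step 2: the term $y$.** By (7), $\tau_j\ge\sigma_j(G)-\rho s_j$. Since also $y_j\le\delta$ and $\rho\ge1$,
$$y_j\le|\sigma_j(Z)-\sigma_j(G)|+\rho|s_j-\theta_j|+\rho z_j.$$
By (4) and (F2),
$$\Phi(y)\le\rho\Phi(z)+(1+\rho)\|\Delta\|_\Phi.\tag{17}$$

It remains to prove that $\Phi(z)\le C\sqrt\kappa\|\Delta\|_\Phi$. The idea is that $\widehat\Theta$ and $G$ share singular vectors, whereas $\Theta^\star$ and $Z$ are far from doing so.

**Step 3: a commutator bound.** Let $h(t)=\delta\arctan(t/\delta)$. For $t\ge0$,
$$\frac\pi4\min(t,\delta)\le h(t)\le\frac\pi2\delta.$$
Define $h(A)$ by applying $h$ to the singular values of $A$. We claim that
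$$\|h(A)-h(A')\|_{[k]}\le\|A-A'\|_{[k]}.\tag{18}$$
This follows from a standard Fourier argument. For symmetric $H,H'$, Duhamel's formula gives $\|\exp(itH)-\exp(itH')\|\le|t|\,\|H-H'\|$ in every unitarily invariant norm. The identity
$$h(t)=\delta\int_0^\infty\exp(-u)\,\frac{\sin(ut/\delta)}{u}\,du$$
then gives $\|h(H)-h(H')\|\le\|H-H'\|$. Apply this, in the norm $\|\cdot\|_{[2k]}$, to the symmetric dilations of $A$ and $A'$. Since $h$ is odd, it commutes with dilation, and (18) follows.

Put $F=h(\Theta^\star)$ and $\widehat F=h(\widehat\Theta)$. Let $D=\max(d_1,d_2)$, and define the $D\times D$ matrix
$$[A,A']=\begin{cases}A^\top A'-A'^\top A,&d_1\le d_2,\\ AA'^\top-A'A^\top,&d_1>d_2.\end{cases}$$
Lemma 2 gives $[\widehat F,G]=0$. Hence $[F,Z]=[F-\widehat F,Z]+[\widehat F,S\Delta]$. By (18), for $k\le p$,
$$\|[F,Z]\|_{[k]}\le(2+\pi)\delta\|\Delta\|_{[k]}\le6\delta\|\Delta\|_{[k]}.\tag{19}$$
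The left side depends on neither the weights nor the fixed point.

**Step 4: the commutator is large.** We may assume $D\ge4$, since otherwise the probability bound is vacuous for a suitable $C$. Let $k_1=\min(p,\lfloor D/4\rfloor)$ and fix $k\le k_1$.

The covariance of the entries of $Z$ is at least $(\mu\sigma^2/n)I$, and this property is preserved by rotations and transposition. We may therefore take $F$ to be a $p\times D$ diagonal matrix with entries $\phi_i=h(\theta_i)$. The block $T$ of $[F,Z]$ with indices $i\le k<j$ has entries
$$T_{ij}=\phi_iZ_{ij}-\phi_jZ_{ji},$$
where the second term is absent for $j>p$. Distinct entries of $T$ use disjoint sets of entries of $Z$. So the covariance of $T$ dominates that of
$$T'=\sigma\sqrt{\mu/n}\,\operatorname{diag}(\phi_1,\dots,\phi_k)\,\Xi,$$
where $\Xi$ is a $k\times(D-k)$ standard Gaussian matrix.

By (F3), $\sigma_k(\Xi)\ge\sqrt D/4$ with probability at least $1-\exp(-D/150)$. On that event, $\|T'\|_{[k]}\ge\frac14\sigma\sqrt{\mu D/n}\sum_{i\le k}\phi_i$. Apply (F4) to an open ball of the norm $\|\cdot\|_{[k]}$, and use $\delta\le2\sigma\sqrt{2D/n}$. With at least the same probability,
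$$\|[F,Z]\|_{[k]}\ge\|T\|_{[k]}\ge\frac{\delta}{15\sqrt\kappa}\sum_{i\le k}z_i.$$
By a union bound, this holds for all $k\le k_1$ with probability at least $1-C\exp(-cd)$.

Together with (19), it gives $\sum_{i\le k}z_i\le90\sqrt\kappa\|\Delta\|_{[k]}$ for $k\le k_1$. Since $z$ is non-increasing and $p\le8k_1$, the same holds for all $k\le p$ with constant 720. By (F1), $\Phi(z)\le720\sqrt\kappa\|\Delta\|_\Phi$. Combining this with (16) and (17) proves the lower bound. □

### 6.3 | Proof of Theorem 5

**Lemma 9.** *Suppose $\Theta^\star=A+H$, where $A=\sum_ja_ju_jv_j^\top$ for orthonormal systems and $a_j\ge0$. Suppose that $\|H\|_{\rm op}\le\alpha$ and $a_ju_j^\top Hv_j\ge0$ for all $j$. Then $\|H\|_F^2\le\sum_{j>\ell}\theta_j^2+6\ell\alpha^2$ for every $0\le\ell\le p$.*

**Proof.** Let $J=\{j:a_j>2\alpha\}$, $P=\sum_{j\in J}v_jv_j^\top$ and $Q=I-P$. Write $T_\ell(M)=\sum_{j>\ell}\sigma_j(M)^2$. This is the squared distance from $M$ to the matrices of rank at most $\ell$, so
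$$T_\ell(\Theta^\star)\ge T_\ell(\Theta^\star P)+T_\ell(\Theta^\star Q).$$
The matrix $\Theta^\star P$ has $|J|$ singular values that are at least $\alpha$. Thus
$$T_\ell(\Theta^\star P)\ge(|J|-\ell)\alpha^2\ge\|HP\|_F^2-\ell\alpha^2.$$
The sign assumption gives $\|\Theta^\star Q\|_F^2\ge\|AQ\|_F^2+\|HQ\|_F^2$. Since $\|AQ\|_{\rm op}\le2\alpha$,
$$\sum_{j\le\ell}\sigma_j(\Theta^\star Q)^2\le\sum_{j\le\ell}(\sigma_j(AQ)+\alpha)^2\le\|AQ\|_F^2+5\ell\alpha^2.$$
Hence $T_\ell(\Theta^\star Q)\ge\|HQ\|_F^2-5\ell\alpha^2$. Adding the two bounds proves the lemma. □

We now prove the theorem. Suppose that $k<p$ and $s_{k+1}>0$. Then (6), with $J=\{m+1,\dots,k+1\}$, gives $\sigma_{k-m+1}(B)>4\eta/3$. This contradicts
$$\sigma_{k-m+1}(B)\le\sqrt L\theta_{k-m+1}+\eta\le4\eta/3.$$
So $\operatorname{rank}\widehat\Theta\le k$. It follows that $\|G\|_{\rm op}\le\tau_{k+1}$, by (7) if $k<p$ and by Lemma 2 otherwise. Since $\Delta=S^{-1/2}N-S^{-1}G$, we obtain $\|\Delta\|_{\rm op}\le\alpha-\nu$.

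Put $\Delta_j=u_j^\top\Delta v_j$ and $t_j=\|S^{-1/2}u_j\|\in[L^{-1/2},\mu^{-1/2}]$. Then
$$\Delta_j\le t_j(\eta-\gamma_jt_j).$$
Thus $\Delta_j\le\nu$ for all $j$, and $\Delta_j\le0$ when $j>m$ and $s_j>0$. The numbers $c_j=\min\{s_j,(\Delta_j)_+\}$ therefore lie in $[0,\nu]$ and vanish for $j>m$.

Set $a_j=s_j-c_j$ and $H=-\Delta+\sum_jc_ju_jv_j^\top$. Then $\Theta^\star=A+H$ and $\|H\|_{\rm op}\le\alpha$. If $a_j>0$, then $c_j=(\Delta_j)_+$, so $u_j^\top Hv_j\ge0$. Lemma 9 therefore bounds $\|H\|_F^2$. Finally,
$$\|\Delta\|_F^2-\|H\|_F^2=\sum_j(2c_j\Delta_j-c_j^2)\le m\nu^2.\qquad\square$$

### 6.4 | Sharpness of the Upper Constant in Theorem 4

For $d_1=d_2=p\ge16$, let $\mathcal A'$ be the event that $\mathcal A$ holds and the last $\lfloor p/4\rfloor$ rows of $N$ have smallest singular value at least $\eta/12$. By (F3), $\mathbb P(\mathcal A')\ge1-C\exp(-cd)$.

Take $\kappa\ge34^2$, $\rho\ge1$ and $\theta=\rho\kappa^{3/2}\eta/34$. Set
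$$S=\operatorname{diag}(\kappa^{-1},\dots,\kappa^{-1},1),\qquad\Theta^\star=\operatorname{diag}(\theta,0,\dots,0),$$
and let $\tau_1=0$ and $\tau_j=\theta/\kappa+\eta$ for $j\ge2$.

Let $B=\sum_jb_j\tilde u_j\tilde v_j^\top$ be a singular value decomposition. Since $B-N$ has rank one, $\eta/12\le b_3\le b_2\le\eta$ on $\mathcal A'$. For some $j\in\{2,3\}$, the squared last coordinate of $\tilde u_j$ is at most $1/2$. Put $\widehat\Theta=b_jS^{-1/2}\tilde u_j\tilde v_j^\top$. Then $\sqrt\kappa\eta/17\le s_1\le\sqrt\kappa\eta$.

The matrix $G=S^{1/2}B(I-\tilde v_j\tilde v_j^\top)$ satisfies $\widehat\Theta^\top G=0$, $G\widehat\Theta^\top=0$ and
$$\|G\|_{\rm op}\le\theta/\kappa+\eta=\tau_2\le\rho s_1.$$
By Lemma 2, $\widehat\Theta$ is a $\rho$-fixed point. Here $e_1\le2\eta$ and $e_i=0$ for $i\ge2$, while
$$\|\Delta\|_{\rm op}\ge\theta-s_1\ge\theta/2\ge\rho\kappa^{3/2}\|e\|_\infty/136.\qquad\square$$

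### 6.5 | Proof of Theorem 7

We have $\gamma_j\le\tau_r$ for $j\le r$, and (8) gives $\gamma_j\le\rho\nu$ for $j>r$. Hence $\|G\|_{\rm op}\le\mu(\varepsilon-\nu)$ and $\|\Delta\|_{\rm op}\le\varepsilon$. In particular, $s_r>2\varepsilon\ge4\nu$. If $s_{r+1}>0$, then (6) with $J=\{1,\dots,r+1\}$ gives $\sigma_{r+1}(B)>\eta$, which contradicts $\sigma_{r+1}(B)\le\|N\|_{\rm op}$. So the rank is $r$.

Let $V=\operatorname{span}(v_1,\dots,v_r)$. Since $s_r>\varepsilon$, the matrix $\Theta^\star$ is injective on $V$, and so maps $V$ onto its range. For a unit vector $y\perp V$, choose $v\in V$ such that $x=y+v$ satisfies $\Theta^\star x=0$. Then $Bx=Nx$, and (6) gives
$$2\varepsilon\|v\|\le\|\widehat\Theta x\|\le\nu\|x\|.$$
Thus $\|v\|\le\|x\|/4$ and $\|x\|\le4/3$. Consequently,
$$\|\Delta y\|=\|\widehat\Theta x-\Delta v\|\le\tfrac32\nu\|x\|\le2\nu.$$
On $V^\perp$ we have $\Delta=-\Theta^\star$, which has rank at most $r$. This subspace therefore contributes at most $4r\nu^2$ to $\|\Delta\|_F^2$. Together with $\|\Delta v_j\|\le\nu+\tau_j/\mu$, this proves (12).

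Now assume the gap condition. We claim that $\mu's_j+\gamma_j$ is non-increasing for some $0<\mu'<\mu$. Compare the indices $j$ and $j+1$.

- If $j>r$, the two terms are $\beta_j\ge\beta_{j+1}$.
- If $j<r$ and $\tau_j=\tau_{j+1}$, then $\gamma_j=\gamma_{j+1}$ and $s_j\ge s_{j+1}$.
- Otherwise $\theta_j-\theta_{j+1}>3\varepsilon$, so $\mu(s_j-s_{j+1})>\mu\varepsilon\ge\gamma_{j+1}$. This strict inequality persists for $\mu'$ close to $\mu$.

By Lemma 2, (5) holds with $\mu'$ in place of $\rho$. Adding the strong convexity inequality for $g$ gives
$$(f+g)(\Theta)\ge(f+g)(\widehat\Theta)+\frac{\mu-\mu'}2\|\Theta-\widehat\Theta\|_F^2\quad\text{for all }\Theta.$$
So every $\rho$-fixed point is the unique global minimizer. Convergence follows from Lemma 1. □

### 6.6 | Proof of Proposition 8

Work on the event $\mathcal A'$ of Section 6.4, and let $\tau$ be the common value of the $\tau_j$. Here $L=1$, $\nu^2=\kappa\eta^2$ and $\|G\|_{\rm op}\le\tau$. The last $\lfloor p/4\rfloor$ rows of $Z$ and $N$ coincide.

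If $\tau\le\eta/24$, then (F2) gives
$$\|\Delta\|_F^2\ge\|Z-G\|_F^2\ge\lfloor p/4\rfloor(\eta/24)^2\ge c\,r\kappa^2\eta^2.$$

Suppose instead that $\tau>\eta/24$. Let $P=\operatorname{diag}(I_r,0)$ and $t=\sum_{j:s_j>0}\|Pu_j\|^2$. Projecting $\Delta$ onto the orthogonal complement of the range of $\widehat\Theta$ gives $\|\Delta\|_F^2\ge\theta^2(r-t)$. This suffices when $t\le r/2$.

When $t>r/2$, we have $\|PG\|_F\ge\tau\sqrt{r/2}$ and $\|PZ\|_F\le\eta\sqrt{r/\kappa}$. Therefore
$$\|\Delta\|_F\ge\kappa\|P(Z-G)\|_F\ge\kappa\eta\sqrt r\Big(\frac1{24\sqrt2}-\frac1{\sqrt\kappa}\Big),$$
which suffices for $\kappa\ge C$. □
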